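\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Besov regularity of eigenfunctions on quasidiscs]{The exact Besov regularity of Dirichlet eigenfunctions on quasidiscs with applications to convex polygons with infinitely many sides}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Rohwedder, Schneider and Zeiser showed that the Dirichlet eigenfunctions of a polygon have unlimited smoothness in the Besov scale that governs best $N$-term wavelet approximation. We determine how far this extends among bounded quasidiscs. An eigenfunction lies in a given space of the scale for $L^2$, or for $H^1$, if and only if the Riemann map $f$, or $\log f'$, lies in an analytic Besov class weighted at the end points of the nodal lines. For bounded convex domains we find all possible pairs of critical rates of the ground state. The smallest pair is $N^{-5/2}$ in $L^2$ and $N^{-3/2}$ in $H^1$. Every finite pair occurs for a convex polygon with countably many sides, and on some of these polygons an excited state has strictly higher rates than the ground state.
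\end{abstract}

\maketitle

\section{Introduction}

The vibrational modes of a membrane $\Omega\subset\R^2$ with fixed boundary are the nonzero solutions of
\begin{equation}\label{eq:evp}
 -\Delta u=\lambda u,\qquad u\in H^1_0(\Omega).
\end{equation}
On a nonsmooth domain they are singular at the boundary, and one computes them adaptively. The standard against which an adaptive method is measured is best $N$-term approximation, whose rate is determined by smoothness in a scale of Besov spaces \cite{devore}. Wavelet eigensolvers that meet this standard were developed in \cite{drsz,rsz}. Since \eqref{eq:evp} has no data, the attainable rate depends on the domain and the mode alone.

For polygons, Rohwedder, Schneider and Zeiser \cite[Section 5.1]{rsz} proved that every eigenfunction satisfies
\begin{equation}\label{eq:scale}
 u\in B^\alpha_\tau(L^\tau(\Omega)),\qquad 1/\tau=\alpha/2+1/2,
\end{equation}
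for all $\alpha$. Thus wavelets of high enough order reach any rate $N^{-\alpha/2}$ in $L^2$. The analogue for the Poisson equation with smooth right-hand side is due to Dahlke \cite{dahlke}. For that equation on planar Lipschitz domains, Dahlke and DeVore \cite{dd} obtained \eqref{eq:scale} for $\alpha<3$. Cioica-Licht and Weimar \cite{cw} showed that $3$ is the limit on a $C^1$ domain of Jerison and Kenig. Costabel \cite{costabel} used a lacunary series to construct a $C^1$ domain on which no eigenfunction lies in $H^{3/2+\varepsilon}$. These results do not tell on which domains the theorem of \cite{rsz} is true, what remains of it on convex domains, or whether the regularity depends on the mode.

Our first aim is a necessary and sufficient condition for \eqref{eq:scale}, for each single $\alpha$ and each eigenfunction, and likewise for the scale that belongs to the energy norm. We assume that $\Omega$ is a bounded quasidisc. This class contains the simple polygons, the bounded simply connected Lipschitz domains and the Koch snowflake. The condition is that the Riemann map $f$, respectively $\log f'$, has analytic Besov smoothness $(\alpha-1)/2$, with a weight that vanishes where nodal lines reach the boundary. It can be read as a Kellogg--Warschawski theorem together with its converse. The versions of that theorem by Astala, Prats and Saksman \cite{aps} concern spaces in which the map is bi-Lipschitz. Here the relevant exponents are $\tau\le1$, and $f'$ may vanish or blow up on the boundary.

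Our second aim is to construct examples that mark the limits of the theorem of \cite{rsz}. Let $\alpha_0/2$ and $\alpha_1/2$ be the critical rates of the ground state in $L^2$ and $H^1$. We prove that on every bounded convex domain
\[
 \alpha_1\ge3,\qquad \alpha_1+2\le\alpha_0\le2\alpha_1-1 .
\]
Every finite pair in this range occurs for a convex polygon whose sides accumulate at a single point. Hence the finiteness of the number of vertices is essential even without reentrant corners. The same polygons show that an excited state can be strictly more regular than the ground state, whereas the opposite never happens on a quasidisc. Finally, on quasidiscs we express $\min\{\alpha_0,3\}$ through the integral means spectrum of $f$, and we find that $\alpha_0$ can be smaller than the Lipschitz value $3$.

Section \ref{sec:formulation} transplants the problem to the unit disc. Section \ref{sec:regularity} states and proves the characterization. Section \ref{sec:application} contains the bounds and examples.

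\section{Conformal formulation}\label{sec:formulation}

In this section we fix the setting and describe the boundary behaviour of the transplanted eigenfunctions. Transplantation is a classical device; see \cite{bb} for its numerical use on polygons and fractals.

Throughout, $\Omega\subset\R^2=\mathbb C$ is a bounded quasidisc, that is, the image of the unit disc $\D$ under a quasiconformal map of the plane. Eigenfunctions are real, and $u_1>0$ is the ground state. We write $B^\sigma_t(D)$ for the restrictions to $D$ of functions in $B^\sigma_t(L^t(\R^2))$. The numbers $\alpha>0$ and $\tau$ are always related as in \eqref{eq:scale}.

\begin{definition}
For $r\in\{0,1\}$ the \emph{critical exponent} of an eigenfunction $u$ is
\[
 \alpha_r(u)=\sup\{\alpha>0:\ u\in B^{\alpha+r}_\tau(\Omega)\}.
\]
\end{definition}

For $\alpha<\alpha_r(u)$ some extension of $u$ has best $N$-term error $O(N^{-\alpha/2})$ in $H^r(\R^2)$ in a sufficiently regular wavelet basis. For $\alpha>\alpha_r(u)$ no extension has \cite{devore}. All rates in this paper are meant in this sense.

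Let $f:\D\to\Omega$ be conformal and put
\[
 g=f^{-1},\qquad \phi=\log f',\qquad v=u\circ f,\qquad y(z)=1-|z|,\qquad \T=\partial\D .
\]
To each dyadic arc $I\subset\T$ of length $2\pi2^{-k}$, $k\ge0$, belongs a \emph{box of generation} $k$,
\[
 Q=\{s\zeta:\ \zeta\in I,\ 2^{-k-1}\le1-s\le2^{-k}\}.
\]
Inclusion of the arcs makes the boxes a binary tree. With $\zeta_I$ the midpoint of $I$, set
\[
 y_Q=2^{-k},\qquad z_Q=(1-y_Q)\zeta_I,\qquad \delta_Q=y_Q|f'(z_Q)|.
\]
To treat $D=\D$ and $D=\Omega$ together, let $(D_Q,x_Q,d_Q)$ stand for $(Q,z_Q,y_Q)$ in the first case and for $(f(Q),f(z_Q),\delta_Q)$ in the second. For $F$ smooth on $D$ put
\[
 [F]_{j,Q}=d_Q^{\,j}\sup_{D_Q}|\nabla^jF| .
\]
A symbol without the index $Q$ denotes the whole sequence. For example, $y\in\ell^t$ if and only if $t>1$. Constants in $\lesssim$ and $\sim$ may depend on $\Omega$, $u$, the exponents and the orders of differentiation, but not on points or boxes.

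We use the following consequences of the Koebe distortion theorem \cite[Chapter 1]{pom}. The set $D_Q$ has diameter $\sim d_Q$, area $\sim d_Q^2$ and distance $\sim d_Q$ from $\partial D$. On $Q$ and its neighbours $|f'|\sim\delta_Q/y_Q$. Moreover $\delta\gtrsim y^2$, and $[\phi]_j\lesssim1$ and $[f]_j\lesssim\delta$ for $j\ge1$.

Two properties of quasidiscs are needed. First, they are uniform domains \cite{gh}. This means that any two points $x,x'$ are joined by a curve of length $\lesssim|x-x'|$ on which the distance to the boundary is $\gtrsim$ the distance to the nearer end point. Second, there is $0<\eta<1/4$ such that
\begin{equation}\label{eq:john}
 \delta_R\lesssim(y_R/y_Q)^{4\eta}\,\delta_Q\quad\text{for every descendant $R$ of $Q$},
\end{equation}
see \cite[Section 5.2]{pom}. In particular $\delta\lesssim y^{4\eta}$, and $f$ is H\"older continuous on $\overline\D$.

The mode enters the analysis through the polynomial of the next lemma.

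\begin{lemma}\label{lem:nodal}
For each eigenfunction $u$ there is a polynomial
\[
 p_u(z)=\prod_{\zeta\in\T}(z-\zeta)^{\nu(\zeta)}
\]
such that $|v|\lesssim y|p_u|$ in $\D$, and $|\nabla v|\sim|p_u|$ outside a compact subset of $\D$. The multiplicity $\nu(\zeta)$ is the number of sign changes of $v$ on $\D\cap\{|z-\zeta|=\varepsilon\}$ for small $\varepsilon$. In particular $p_{u_1}=1$.
\end{lemma}

\begin{proof}
Fix $\zeta\in\T$. The function $s(x)=\cos(\sqrt\lambda\operatorname{Re}(x-f(\zeta)))$ solves $-\Delta s=\lambda s$, so $\operatorname{div}(s^2\nabla(u/s))=0$ in $\Omega$ near $f(\zeta)$. Both this equation and the class $H^1_0$ are conformally invariant. Hence $W=v/(s\circ f)$ has zero trace on $\T$ near $\zeta$ and solves $\operatorname{div}(\sigma\nabla W)=0$ with $\sigma=(s\circ f)^2$. Reflect $W$ oddly and $\sigma$ evenly in $\T$. This gives a nonconstant weak solution in a disc about $\zeta$, where $\sigma$ is H\"older continuous and $\sigma(\zeta)=1$.

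With the conjugate function $W^*$, defined by $\nabla W^*=\sigma\nabla^\perp W$, the map $F=W+iW^*$ satisfies
\[
 |\bar\partial F|=\Big|\frac{1-\sigma}{1+\sigma}\Big|\,|\partial F| .
\]
By the Stoilow factorization \cite[Section 5.5]{aim}, $F=H\circ\chi$ with $H$ holomorphic and $\chi$ quasiconformal. The Beltrami coefficient of $\chi$ satisfies $\int|\mu_\chi||z-\zeta|^{-2}\,dA<\infty$. Under this condition the Teichm\"uller--Wittich--Belinskii theorem \cite[V.6]{lv} states that $\chi$ has a nonzero complex derivative at $\zeta$. Therefore
\[
 W(z)=\operatorname{Re}\big(c(z-\zeta)^{\nu+1}\big)+o(|z-\zeta|^{\nu+1})
\]
for some $c\ne0$ and some integer $\nu=\nu(\zeta)\ge0$.

By the interior Schauder estimate \cite[Section 8.11]{gt}, the functions $\varepsilon^{-\nu-1}W(\zeta+\varepsilon z)$ have uniformly H\"older continuous gradients on $|z|\le2$. So they converge there in $C^1$ to $\operatorname{Re}(cz^{\nu+1})$, which must vanish on the tangent line. This gives the number of sign changes and $|\nabla W|\sim|z-\zeta|^\nu$. Radial integration from $\T$ gives $|W|\lesssim y|z-\zeta|^\nu$.

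Since $y|\nabla(s\circ f)|\lesssim y|f'|\to0$, both estimates hold for $v$ in place of $W$ near $\zeta$. They show that $\nu$ vanishes at all other nearby points of $\T$, and the compactness of $\T$ finishes the proof.
\end{proof}

We set $\nu(u)=\max_\zeta\nu(\zeta)$ and $\omega_Q=|p_u(z_Q)|$. Then $|p_u|\sim\omega_Q$ on $Q$ and its neighbours, and $\omega_R\lesssim\omega_Q$ for descendants $R$ of $Q$. Interior estimates for \eqref{eq:evp} and the chain rule yield
\begin{equation}\label{eq:apriori}
 [u]_j+[v]_j\lesssim y\omega,\qquad j\ge0 .
\end{equation}

\section{Besov regularity of eigenfunctions on quasidiscs}\label{sec:regularity}

The results of this section are Theorems \ref{thm:main} and \ref{thm:compare}. They are expressed through the following classes.

\begin{definition}
Let $p$ be a polynomial with all its zeros on $\T$. A holomorphic function $F$ on $\D$ belongs to $\mathcal B_\tau(p)$ if, for all sufficiently large $n$,
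\begin{equation}\label{eq:class}
 \int_\D|p\,F^{(n)}|^\tau\,y^{(n+1)\tau-2}\,dA<\infty .
\end{equation}
\end{definition}

The class $\mathcal B_\tau(1)$ is the analytic Besov space of smoothness $1/\tau-1=(\alpha-1)/2$. For it, any one $n>1/\tau-1$ may be used \cite{flett}.

Given $r\in\{0,1\}$ and an integer $m$, we put
\[
 w=y\,\omega\,\delta^{1-r},\qquad K=\max_{1\le j\le m}[\phi]_j^{1/j}.
\]
The bounded sequence $K$ measures how far $f$ is from an affine map on each box.

\begin{theorem}\label{thm:main}
Let $u$ be an eigenfunction on a bounded quasidisc $\Omega$, let $\alpha>0$ and $1/\tau=\alpha/2+1/2$. Then
\begin{align*}
 u\in B^{\alpha}_\tau(\Omega)&\iff f\in\mathcal B_\tau(p_u),\\
 u\in B^{\alpha+1}_\tau(\Omega)&\iff \log f'\in\mathcal B_\tau(p_u).
\end{align*}
Moreover, for $r\in\{0,1\}$ and every integer $m$ with $\eta m>2/\tau+2$,
\begin{equation}\label{eq:criterion}
 u\in B^{\alpha+r}_\tau(\Omega)\iff wK^m\in\ell^\tau .
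\end{equation}
All these conditions hold if $\alpha<1$.
\end{theorem}

For a simple polygon with prevertices $\zeta_i$, the Schwarz--Christoffel formula gives $|\phi^{(n)}|\lesssim\sum_i|z-\zeta_i|^{-n}$. So the conditions hold for all $\alpha$, and we recover the theorem of \cite{rsz} for such polygons. The next theorem identifies all quasidiscs on which its conclusion is true.

\begin{theorem}\label{thm:compare}
On a bounded quasidisc every eigenfunction $u$ satisfies
\[
 \alpha_r(u_1)+1\le\alpha_r(u)+1\le(1+\nu(u))\,(\alpha_r(u_1)+1),\qquad r=0,1 .
\]
If $\alpha_r(u)=\infty$ for one eigenfunction and one $r$, then this holds for all eigenfunctions and both $r$. This is the case if and only if $f\in\mathcal B_\tau(1)$ for all $\tau\in(0,2)$.
\end{theorem}

For the proofs we first replace Besov norms by sums over boxes and control the intermediate derivatives that appear in the chain rule. We then show that $v$ is always slightly more regular than the map. The regularity of $u=v\circ g$ is therefore decided by $g$.

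\subsection{Besov norms and sums over boxes}

Let $0<t<\infty$ and $b<\min\{2,2/t\}$, and let $n>2/t-b$ be an integer. An \emph{atom} for a dyadic square $S$ of side $s\le1$ is a $C^n$ function $a_S$, supported in a fixed dilate of $S$, with $|\nabla^ja_S|\le s^{-j}$ for $j\le n$. By the atomic decomposition theorem \cite{fj}, $F\in B^{2/t-b}_t(\R^2)$ if and only if
\[
 F=\sum_Sc_Sa_S\quad\text{with}\quad\sum_S(s^b|c_S|)^t<\infty .
\]
No moment conditions are needed in this range.

Fix a smooth radial $\rho\ge0$ with integral one and support in $\D$. Let $\rho_Q=(cd_Q)^{-2}\rho(\cdot/(cd_Q))$, with $c$ so small that the $cd_Q$-neighbourhood of $D_Q$ is covered by $D_Q$ and its neighbours. Put
\[
 \langle F\rangle_{n,Q}=d_Q^{\,n}\sup_{D_Q}|F*\nabla^n\rho_Q| .
\]
The first part of the next lemma is an extension argument in the manner of Whitney and Jones \cite{jones}.

\begin{lemma}\label{lem:besov}
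Let $D$ be $\D$ or $\Omega$, let $F$ be smooth on $D$, and let $t,b,n$ be as above.
\begin{enumerate}
\item[(a)] If $d^b[F]_n\in\ell^t$, then $F\in B^{2/t-b}_t(D)$.
\item[(b)] If $t\le1$ and $F\in B^{2/t-b}_t(D)$, then $d^b\langle F\rangle_n\in\ell^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $k\ge k_0$ consider the dyadic squares $S$ of side $2^{-k}$ for which $2S$ meets $D$, with a standard partition of unity $\chi_S$ supported in $2S$. Since $D$ is uniform, there are points $x_S\in D$ with
\[
 \dist(x_S,S)\lesssim2^{-k}\lesssim\dist(x_S,\partial D).
\]
Let $P_S$ be the Taylor polynomial of $F$ of degree $n-1$ at $x_S$. The functions $F_k=\sum\chi_SP_S$ tend to $F$ locally uniformly in $D$, and on $D$
\[
 F_{k+1}-F_k=\sum_{S,S'}\chi_S\chi_{S'}(P_{S'}-P_S),
\]
where $S'$ has side $2^{-k-1}$.

For a nonzero term, $x_S$ and $x_{S'}$ are joined by a curve of length $\lesssim2^{-k}$ at distance $\gtrsim2^{-k}$ from $\partial D$. Differentiating the Taylor polynomial with respect to its base point along this curve gives
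\[
 |P_{S'}-P_S|\lesssim(2^kd_Q)^{-n}[F]_{n,Q}\quad\text{on }2S,
\]
where $D_Q$ contains a point of the curve at which $|\nabla^nF|$ is largest. So the term is an atom times a coefficient of at most this size. Here $2^kd_Q\gtrsim1$, and for given $k$ a box $Q$ occurs for at most $O((2^kd_Q)^2)$ pairs. The sum in the atomic decomposition theorem is therefore bounded by a multiple of
\[
 \sum_Q(d_Q^b[F]_{n,Q})^t\sum_{k:\,2^kd_Q\gtrsim1}(2^kd_Q)^{2-(n+b)t}<\infty .
\]
Adding $F_{k_0}$ to the series of atoms gives an extension of $F$.

(b) The atomic series of an extension converges in $L^1$. Since $t\le1$, it suffices to prove that $\sum_Q(d_Q^b\langle a_S\rangle_{n,Q})^t\lesssim s^{bt}$ for a single atom.

If $d_Q\le s$, then $\langle a_S\rangle_{n,Q}\lesssim(d_Q/s)^n$. The contributing sets $D_Q$ lie within distance $O(s)$ of $S$, so $\sum d_Q^2\lesssim s^2$. This suffices because $(n+b)t>2$.

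If $d_Q>s$, then $\langle a_S\rangle_{n,Q}\lesssim(s/d_Q)^2$. Only boundedly many $D_Q$ of each dyadic size contribute. This suffices because $b<2$.
\end{proof}

The mean of an eigenfunction over a circle of radius $s$ about $x$ is $J_0(\sqrt\lambda s)u(x)$. For $c$ small, $u*\rho_Q$ is thus a constant multiple of $u$ near $D_Q$, with a factor in $[1/2,1]$. Hence $\langle u\rangle_n\sim[u]_n$. As $\alpha+r=2/\tau-(1-r)$, we obtain
\begin{equation}\label{eq:whitney}
 u\in B^{\alpha+r}_\tau(\Omega)\iff\delta^{1-r}[u]_n\in\ell^\tau\qquad(n>2/\tau).
\end{equation}
For $\tau>1$ both sides are true, by \eqref{eq:apriori} and part (a).

\subsection{Intermediate derivatives}

We need two estimates of Gagliardo--Nirenberg type. The first rests on a Hardy inequality on the tree of boxes.

\begin{lemma}\label{lem:hardy}
Let $mt>1$ and let $F$ be smooth on $\D$. Let either $Z_j=[F]_j$ for all $j$ or $Z_j=[F]_j/\omega$ for all $j$, and suppose that $Z_1,\dots,Z_m$ are bounded. If $y\omega Z_m\in\ell^t$, then $y\omega Z_j^{m/j}\in\ell^t$ for $1\le j\le m$.
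\end{lemma}

\begin{proof}
Let $\mathcal S$ consist of the root and of all boxes $R$ for which $z_R$ lies within $10y_R$ of a zero of $p_u$. It has boundedly many members in each generation, so $\sum_{\mathcal S}y_R^t<\infty$.

For a box $Q$ let $\mathcal C(Q)$ be the chain that starts with $Q$ and passes from child to parent until it first reaches $\mathcal S$. If $R\notin\mathcal S$, its descendants $R'$ have $|z_{R'}-z_R|\le5y_R$ and hence $\omega_{R'}\sim\omega_R$. It follows that $\omega_R\sim\omega_Q$ for all $R\in\mathcal C(Q)$. Radial integration along the chain now gives, for $1\le i<m$,
\[
 Z_{i,Q}\lesssim\sum_{R\in\mathcal C(Q)}(y_Q/y_R)^i\,\big(Z_{i+1,R}+1_{\mathcal S}(R)\big).
\]

Fix $j$ and put $q=mt/j$. For $i\ge j$ we have $iq>1$. Splitting off the summable factor $(y_Q/y_R)^{i-1/q}$, we get
\[
 Z_{i,Q}^q\lesssim\sum_{R\in\mathcal C(Q)}(y_Q/y_R)\,\big(Z_{i+1,R}^q+1_{\mathcal S}(R)\big).
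\]
Multiply by $(y_Q\omega_Q)^t$ and sum over $Q$. The sum of $(y_Q/y_R)^{1+t}$ over the descendants $Q$ of $R$ is bounded, so
\[
 \sum(y\omega)^tZ_i^q\lesssim1+\sum(y\omega)^tZ_{i+1}^q .
\]
The right side is finite for $i+1=m$, since $q\ge t$ and $Z_m$ is bounded. Descending to $i=j$ proves the claim.
\end{proof}

The second estimate concerns the pairs $(D,\psi)=(\D,f')$ and $(D,\psi)=(\Omega,g')$. For either pair put
\[
 X_{j,Q}=[\psi]_{j,Q}/|\psi(x_Q)|,\qquad \kappa=\max_{1\le j\le m}X_j^{1/j}.
\]
By induction,
\[
 f^{(j+1)}=e^{\phi}(\phi^{(j)}+\dots),\qquad g^{(j+1)}\circ f=e^{-(j+1)\phi}(-\phi^{(j)}+\dots),
\]
where the dots are linear combinations of products of lower derivatives of $\phi$ of total order $j$. These relations are triangular, so $\kappa\sim K$ in both cases.

A Hardy inequality does not suffice here. If $\psi$ is a polynomial of low degree with a zero on $\partial D$, then $X_m=0$, while $X_1\sim1$ at all scales near the zero. The proof uses that a polynomial has few zeros. The statement is related to the higher order Glaeser inequalities of \cite{gg}.

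\begin{lemma}\label{lem:glaeser}
Let $mt>2$. For either pair, $wX_m\in\ell^t$ if and only if $wK^m\in\ell^t$.
\end{lemma}

\begin{proof}
One direction follows from $X_m\lesssim K^m$. For the other, let $R$ run through the $2^n$ descendants of a box $Q$ that lie $n$ generations below it. Let $S$ run through $Q$ and all its descendants down to that generation. We will find $n$, independent of $Q$, such that
\begin{equation}\label{eq:contract}
 \sum_R(w_R\kappa_R^m)^t\le\tfrac12(w_Q\kappa_Q^m)^t+C_n\sum_S(w_SX_{m,S})^t .
\end{equation}
The sums $\Sigma_k$ of $(w\kappa^m)^t$ over generation $k$ then satisfy $\Sigma_{k+n}\le\frac12\Sigma_k+\varepsilon_k$ with $\sum\varepsilon_k<\infty$, and so $\sum\Sigma_k<\infty$.

In this proof $C_n$ may depend on $n$, but the constants in $\lesssim$ do not. After translation and scaling, $x_Q=0$, $d_Q=1$ and $\psi(0)=1$. By \eqref{eq:john}, every point of $D_R$ is reached from $0$ by a curve of length $\le C$ inside $\bigcup D_S$, where $C$ is independent of $n$. Consequently
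\begin{equation}\label{eq:desc}
 \sum_Rd_R^2\lesssim1,\qquad\text{and also}\qquad w_R\lesssim2^{-n}w_Q .
\end{equation}
The numbers $d_S$ and $w_S/w_Q$ and the values of $|\psi|$ on $D_S$ lie between $1/C_n$ and $C_n$.

Let $E=\max_SX_{m,S}$, and let $P$ be the Taylor polynomial of $\psi$ of degree $m-1$ at $0$. Integration along the curves gives
\begin{equation}\label{eq:taylor}
 |(\psi-P)^{(j)}|\le C_nE\quad\text{on }D_R,\qquad 0\le j\le m .
\end{equation}
Since $|P^{(j)}(0)|\le\kappa_Q^j$ and $\kappa$ is bounded, we have $|P^{(j)}|\le C_n\kappa_Q^j$ on $D_R$. As $E$ is bounded too, $\kappa_R^m\le C_n(\kappa_Q^m+E)$. This proves \eqref{eq:contract} if $E\ge\varepsilon\kappa_Q^m$, for any fixed $\varepsilon=\varepsilon(n)>0$.

Now let $E<\varepsilon\kappa_Q^m$, and let $Z$ be the set of zeros of $P$. Factorizing $P$ shows that $|P^{(j)}/P|\le(m/\dist(\cdot,Z))^j$. If $\varepsilon(n)$ is small enough, \eqref{eq:taylor} gives $|P|\le2|\psi|$ on $D_R$ and
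\[
 \kappa_R\lesssim\min\{1,\ d_R/\dist(D_R,Z)\}+2^{-n}\kappa_Q .
\]
We claim that $\sum_R\kappa_R^{mt}\lesssim n\,\kappa_Q^{mt}$. The second term contributes at most $\kappa_Q^{mt}$. For the first, note that $|P(x)-1|\le e^{\kappa_Q|x|}-1$, so all zeros have modulus at least $\log2/\kappa_Q$.

If $\log2/\kappa_Q\ge2C$, then $\dist(D_R,Z)\gtrsim1/\kappa_Q$, and the claim follows from \eqref{eq:desc} and $mt>2$.

Otherwise $\kappa_Q\sim1$. The $D_R$ have disjoint interiors, so among those of one dyadic size $d$ only $O(4^i)$ lie within distance $2^id$ of $Z$. Since $mt>2$, each size contributes $O(1)$. The size changes by a bounded factor from parent to child, so there are $O(n)$ sizes. This proves the claim.

With \eqref{eq:desc} we get $\sum_R(w_R\kappa_R^m)^t\lesssim n2^{-nt}(w_Q\kappa_Q^m)^t$. For large $n$ this implies \eqref{eq:contract}.
\end{proof}

\subsection{Analysis on the disc}

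Let now $\tau\le1$ and $\eta m>2/\tau+2$. Define
\[
 L=\max\Big\{y^\eta,\ \max_{1\le j\le m}\Big(\frac{[v]_{j+1}}{y\omega}\Big)^{1/j}\Big\},\qquad M=\max\{K,L\},\qquad t_0=\frac1{1-\eta}.
\]
By \eqref{eq:apriori} the sequence $M$ is bounded. Since $t_0>1$, we have $wM^m\in\ell^{t_0}$.

We use the following case of the regularity theorem of Franke and Runst \cite{fr}. If $0<t\le1$, $\sigma>2/t$ and $h\in B^{\sigma-2}_t(\D)$, then $\Delta\tilde v=h$ has a solution $\tilde v\in B^\sigma_t(\D)\subset C(\overline\D)$ that vanishes on $\T$.

\begin{lemma}\label{lem:gain}
Let $\tau\le t\le t_0$ and $1/t'=1/t+\eta$. If $wM^m\in\ell^t$, then $wL^m\in\ell^{t'}$.
\end{lemma}

\begin{proof}
Put $h=\Delta v=-\lambda e^{2\operatorname{Re}\phi}v$. We have $[e^{2\operatorname{Re}\phi}]_j\lesssim(\delta/y)^2K^j$ for $j\le m$. Also $[v]_0\lesssim y\omega$ and
\begin{equation}\label{eq:vj}
 [v]_i\lesssim y\omega L^{i-1},\qquad1\le i\le m+1 .
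\end{equation}
The product rule gives $y^2[h]_m\lesssim y\omega\delta^2M^{m-1}$. Since $\delta^2\lesssim\delta^{1-r}y^{4\eta}$ and $M\ge y^\eta$, it follows that
\[
 y^{2-\eta}[h]_m\lesssim y^{2\eta}\,wM^m .
\]
Now $y^{2\eta}\in\ell^{1/\eta}$, so by H\"older's inequality the left side is in $\ell^{t'}$. Note that $t'\le1$ and $\eta mt'>2$.

Lemma \ref{lem:besov}(a) shows that $h\in B^{2/t'-2+\eta}_{t'}(\D)$. The corresponding solution $\tilde v$ equals $v$, because their difference is harmonic and tends to zero at $\T$. Hence $v\in B^{2/t'}_{t'}(\D)$, and Lemma \ref{lem:besov}(b) gives $\langle v\rangle_{m+1}\in\ell^{t'}$.

Let $\Gamma_Q$ be the Newton potential of the difference between the Dirac mass and $\rho_Q$. As $\rho_Q$ is radial, $\Gamma_Q$ is supported in $|z|\le cy_Q$, and $\|\nabla\Gamma_Q\|_{L^1}\lesssim y_Q$. From $v=v*\rho_Q+h*\Gamma_Q$ we obtain
\[
 [v]_{m+1,Q}\lesssim\langle v\rangle_{m+1,Q}+\max_{Q'}y_{Q'}^2[h]_{m,Q'},
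\]
where $Q'$ runs through $Q$ and its neighbours. Thus $[v]_{m+1}\in\ell^{t'}$.

Apply Lemma \ref{lem:hardy} to $F=\nabla v$ with $Z_j=[v]_{j+1}/(y\omega)$. Together with $y^{1+\eta m}\in\ell^{t'}$ it yields $y\omega L^m\in\ell^{t'}$. Finally, $w\lesssim y\omega$.
\end{proof}

\subsection{Transfer to the domain}

\begin{proof}[Proof of Theorem \ref{thm:main}]
As $|F^{(n)}|^\tau$ is subharmonic, \eqref{eq:class} with $p=p_u$ is equivalent to $y\omega[F]_n\in\ell^\tau$. For $r=1$, $F=\phi$ and $n=m$, this is equivalent to $wK^m\in\ell^\tau$ by Lemma \ref{lem:hardy}. For $r=0$, $F=f$ and $n=m+1$, the same follows from Lemma \ref{lem:glaeser} for $(\D,f')$, since $[f]_{m+1}=\delta X_m$. So it remains to prove \eqref{eq:criterion} for each admissible $m$. Both sides hold if $\tau>1$, and we may assume $\tau\le1$.

A derivative of order $m+1$ of $u=v\circ g$ is a sum of products. Each consists of a derivative of $v$ of some order $i\ge1$ and of $i$ derivatives of $g$ or $\bar g$ of total order $m+1$. We have $[g]_j\lesssim yK^{j-1}$ for $1\le j\le m+1$. By \eqref{eq:vj}, such a product contributes at most a multiple of
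\begin{equation}\label{eq:chain}
 y\omega\,L^{i-1}K^{m+1-i}
\end{equation}
to $[u]_{m+1}$.

Suppose that $wK^m\in\ell^\tau$. By Lemma \ref{lem:gain}, $wM^m\in\ell^t$ implies $wM^m\in\ell^{\max\{t',\tau\}}$. Starting from $t_0$, we reach $wM^m\in\ell^\tau$ in finitely many steps. By \eqref{eq:chain}, $\delta^{1-r}[u]_{m+1}\lesssim wM^m$, and \eqref{eq:whitney} gives $u\in B^{\alpha+r}_\tau(\Omega)$.

Conversely, suppose that $\delta^{1-r}[u]_{m+1}\in\ell^\tau$. In the complex derivative $\partial^{m+1}u$, the only product with $i=1$ is $(\partial v\circ g)\,g^{(m+1)}$. By Lemma \ref{lem:nodal}, $|\partial v|\gtrsim\omega_Q$ on $Q$ for all but finitely many boxes. Solve for $g^{(m+1)}$ and use \eqref{eq:chain} for $i\ge2$. With $X_m=[g]_{m+1}/y$, which belongs to the pair $(\Omega,g')$, this gives on these boxes
\[
 wX_m\lesssim\delta^{1-r}[u]_{m+1}+(wL^m)^{1/m}(wM^m)^{1-1/m}.
\]
Assume that $wM^m\in\ell^t$ for some $t\in[\tau,t_0]$. By Lemma \ref{lem:gain} and H\"older's inequality, the last term is in $\ell^{t''}$ with $1/t''=1/t+\eta/m$. Lemma \ref{lem:glaeser} now shows that $wK^m\in\ell^{\max\{t'',\tau\}}$. The same holds for $wL^m$, and hence for $wM^m$. Starting again from $t_0$, finitely many steps give $wK^m\in\ell^\tau$.
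\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Put $Y=yK^m$, so that $Y\lesssim y$. By \eqref{eq:criterion},
\begin{equation}\label{eq:exponent}
 e_r(u):=\frac{\alpha_r(u)+1}2=\sup\{1/t:\ \omega\delta^{1-r}Y\in\ell^t\text{ for all large }m\}.
\end{equation}
Since $y^{\nu(u)}\lesssim\omega\lesssim1$, we have
\[
 (\delta^{1-r}Y)^{1+\nu(u)}\lesssim\omega\delta^{1-r}Y\lesssim\delta^{1-r}Y .
\]
As the ground state has weight $1$, this proves the inequalities. From $y^2\lesssim\delta\lesssim1$ we get $Y^3\lesssim\delta Y\lesssim Y$. Hence $\alpha_0(u_1)$ and $\alpha_1(u_1)$ are both finite or both infinite. The last assertion is Theorem \ref{thm:main} for $u_1$.
\end{proof}

\section{Application to convex and fractal domains}\label{sec:application}

We first derive restrictions on the critical exponents for convex domains. Then we construct polygons which show that these restrictions are sharp. At the end we turn to rough boundaries.

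\subsection{Regularity on convex domains}

Bounded convex domains are quasidiscs. A holomorphic function $f$ maps $\D$ conformally onto a convex domain if and only if
\begin{equation}\label{eq:herglotz}
 f'(z)=f'(0)\exp\Big(-2\int_\T\log(1-z\bar\zeta)\,d\mu(\zeta)\Big)
\end{equation}
with $f'(0)\ne0$ and a probability measure $\mu$, see \cite[Section 3.6]{pom}. In that case $\delta\gtrsim y$ and
\begin{equation}\label{eq:phij}
 \phi^{(j)}(z)=2(j-1)!\int_\T(\zeta-z)^{-j}\,d\mu(\zeta),\qquad j\ge1 .
\end{equation}
Jensen's inequality yields
\begin{equation}\label{eq:jensen}
 K_Q^m\lesssim\int_\T\Big(\frac{y_Q}{|z_Q-\zeta|}\Big)^m d\mu(\zeta).
\end{equation}

\begin{theorem}\label{thm:convex}
Let $\Omega$ be bounded and convex, and write $\alpha_r=\alpha_r(u_1)$. Then
\[
 \alpha_1\ge3,\qquad\alpha_1+2\le\alpha_0\le2\alpha_1-1,
\]
and every eigenfunction $u$ satisfies
\begin{equation}\label{eq:excited}
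 \alpha_1(u)-3\le(1+\nu(u))(\alpha_1-3).
\end{equation}
All eigenfunctions lie in $B^\alpha_\tau(\Omega)$ for $\alpha<5$ and in $B^{\alpha+1}_\tau(\Omega)$ for $\alpha<3$. There is a bounded convex $C^2$ domain on which no eigenfunction lies in either of the limiting spaces $B^5_{1/3}(\Omega)$ and $B^4_{1/2}(\Omega)$.
\end{theorem}

\begin{proof}
We use \eqref{eq:exponent} with $e_r=e_r(u_1)$, apply H\"older's inequality and let $\varepsilon\downarrow0$.

By \eqref{eq:jensen} the sum of $K^m$ over a generation is bounded, so $y^\varepsilon K^m\in\ell^1$. Writing $Y=y^{1-\varepsilon}\cdot y^\varepsilon K^m$ gives $e_1\ge2$.

The sum of $\delta$ over a generation is bounded by a multiple of the perimeter. Together with $\delta\lesssim y^{4\eta}$ this shows that $\delta\in\ell^{1+\varepsilon}$, and hence $e_0\ge e_1+1$.

From $\delta\gtrsim y$ we get $Y^{2+\varepsilon}\lesssim\delta Y\cdot y^\varepsilon K^m$, and hence $2e_1\ge e_0+1$. These are the three inequalities for the ground state.

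Let $\nu=\nu(u)\ge1$, and let $\gamma_Q$ be the distance from $z_Q$ to the zeros of $p_u$. Then $\omega\gtrsim\gamma^\nu$. The sum of $y/\gamma$ over generation $k$ is $O(k+1)$, so $y^\varepsilon(y/\gamma)K^m\in\ell^{1/2}$. The estimate
\[
 Y^{1+\nu+\varepsilon\nu}\lesssim\omega Y\cdot\big(y^\varepsilon(y/\gamma)K^m\big)^\nu
\]
gives $(1+\nu)e_1\ge e_1(u)+2\nu$, which is \eqref{eq:excited}. The case $\nu=0$ and the regularity of all eigenfunctions follow from Theorem \ref{thm:compare}.

For the last assertion let $n_k=2^{k^2}$ and
\[
 \phi(z)=\frac12\sum_{k\ge1}\frac{z^{n_k}}{k^2n_k}.
\]
Then $\phi'$ is continuous on $\overline\D$ and $|zf''/f'|=|z\phi'|<1$. So $f$ maps $\D$ onto a bounded convex $C^2$ domain. For $m\ge2$ and large $k$, the $k$th term dominates the series for $\phi^{(m)}$ on the circle $|z|=1-1/n_k$. Hence $K^m\gtrsim1/(k^2n_k)$ on all $n_k$ boxes of generation $k^2$. On at least half of them $\omega\gtrsim1$. For $1/\tau=3-r$ this generation contributes $\gtrsim k^{-2\tau}\ge1/k$ to $\sum(wK^m)^\tau$, and the sum diverges.
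\end{proof}

\subsection{Polygonal example}

The vertices of the following polygons come in blocks. The spacing within a block and the size of its exterior angles can be chosen independently. These two parameters fill the range in Theorem \ref{thm:convex}.

\begin{theorem}\label{thm:example}
Let $3\le A_1<\infty$ and $A_1+2\le A_0\le2A_1-1$. There is a bounded convex polygon with countably many sides, which accumulate at a single point, such that
\[
 \alpha_0(u_1)=A_0,\qquad\alpha_1(u_1)=A_1 .
\]
It has an eigenfunction $u_{\rm odd}$ with $\nu(u_{\rm odd})=1$ and
\[
 \alpha_r(u_{\rm odd})=A_r+(A_0-A_1-2),\qquad r=0,1 .
\]
\end{theorem}

The choice $(A_0,A_1)=(5,3)$ gives the critical rates $N^{-5/2}$ and $N^{-3/2}$, which no number of vanishing moments can improve. If $A_0>A_1+2$, the excited state is strictly more regular than the ground state. If $A_0=2A_1-1$, it gives equality in \eqref{eq:excited}.

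\begin{proof}
Put $a=(A_0-A_1)/2\ge1$ and $b=(2A_1-A_0+1)/2\ge1$. For $k\ge1$ let
\[
 n_k=2^{k^2},\qquad h_k=4^{-k}n_k^{-a},\qquad s_k=n_kh_k,\qquad\mu_k=2^{-k-3}n_k^{-b}.
\]
The $k$th \emph{block} consists of the points $e^{ijh_k}$, $n_k\le j<2n_k$, each with mass $\mu_k$. The blocks and their complex conjugates have total mass at most $1/4$. We obtain a probability measure $\mu$ by dividing the remaining mass equally among $i$, $-1$ and $-i$. The arguments in the $k$th block lie in $[s_k,2s_k)$, and $s_{k+1}\le s_k/4$. Hence this block has distance $\gtrsim s_k$ from the rest of the support.

Define $f$ by \eqref{eq:herglotz} with $f(0)=0$ and $f'(0)=1$. Then $|f'|\lesssim y^{-2/3}$, so $\Omega=f(\D)$ is bounded and convex. Arcs without mass are mapped to segments. Thus $\Omega$ is a polygon whose sides accumulate only at $f(1)$.

The domain is symmetric about the real axis. Let $u_{\rm odd}$ be the odd extension of the ground state of its upper half. By Lemma \ref{lem:nodal} its polynomial is $z^2-1$. We treat $u=u_1$, $\nu=0$ and $u=u_{\rm odd}$, $\nu=1$ together, so that $\omega_Q\sim|z_Q-1|^\nu$ near $1$. In the notation of \eqref{eq:exponent}, the theorem asserts that
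\[
 e_r(u)=e:=(2-r)a+\nu(a-1)+b .
\]
Let $t\le1$ and let $m$ be large.

\emph{Divergence for $te<1$.} Let $\zeta$ lie in the $k$th block, and evaluate \eqref{eq:phij} with $j=m$ at $z=(1-\theta h_k)\zeta$. The point $\zeta$ contributes a term of modulus $\mu_k(\theta h_k)^{-m}$ to the integral. The other points of the block contribute $O(\mu_kh_k^{-m})$, uniformly in $\theta$. The rest of the support contributes $O(s_k^{-m})$, which is also $O(\mu_kh_k^{-m})$ if $m\ge b+1$.

For a fixed small $\theta$ we thus find $n_k$ different boxes with
\[
 K_Q^m\gtrsim\mu_k,\qquad y_Q\sim h_k,\qquad\delta_Q\gtrsim h_k,\qquad\omega_Q\sim s_k^\nu .
\]
Their contribution to $\sum(wK^m)^t$ is at least a multiple of
\[
 n_k(h_k^{2-r}s_k^\nu\mu_k)^t=n_k^{1-te}\,2^{-O(k)},
\]
which tends to infinity.

\emph{Convergence for $te>1$.} Choose $0<\varepsilon<1$ with $t(e-a\varepsilon)>1$, and put $c=2-r-\varepsilon$. Since $\mu(\{1\})=0$, there is a neighbourhood $U$ of $1$ in which $|f'|\lesssim y^{-\varepsilon}$. Hence
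\[
 w_Q\lesssim y_Q^c\,|z_Q-1|^\nu\quad\text{for }z_Q\in U .
\]
We insert \eqref{eq:jensen}. Since $t\le1$, we may split $\mu$ into parts and add their contributions. For any single $\zeta\in\T$,
\[
 \sum_Qy_Q^t\,(y_Q/|z_Q-\zeta|)^{mt}<\infty .
\]
This disposes of the masses at $-1$ and $\pm i$. It also disposes of the boxes with $z_Q\notin U$, because for them all but finitely many points of the support are at distance $\gtrsim1$.

It remains to consider the boxes with $z_Q\in U$ and, by symmetry, the $k$th block. Fix a generation, with $y_Q=y$, and divide the block into groups $J$ of diameter at most $y$. We have
\[
 |z_Q-1|\lesssim\max\{s_k,y\}\,\dist(z_Q,J)/y .
\]
As $(m-1)t>1$, a group therefore contributes $\lesssim(y^c\max\{s_k,y\}^\nu\mu(J))^t$ in this generation. Depending on $y$, we use $n_k$ single points, or $O(s_k/y)$ groups of mass $O(\mu_ky/h_k)$, or one group. The whole block then contributes at most a multiple of
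\[
 \begin{cases}
  n_k\,(y^cs_k^\nu\mu_k)^t,&y\le h_k,\\
  (s_k/y)\,(y^{c+1}s_k^\nu\mu_k/h_k)^t,&h_k\le y\le s_k,\\
  (y^cn_k\mu_k)^t,&s_k\le y\le1 .
 \end{cases}
\]
The first and third expressions form geometric series over the generations. The second is monotone in $y$ and concerns $O(k^2)$ generations. Since $n_k\mu_k\le2^{-k}$, the total is at most a multiple of
\[
 k^2\big(n_k(h_k^cs_k^\nu\mu_k)^t+2^{-kt}\big)\le k^2\big(n_k^{1-t(e-a\varepsilon)}+2^{-kt}\big).
\]
This is summable in $k$.
\end{proof}

\subsection{Fractal boundaries}

Below $\alpha=3$ the criterion for the ground state in the $L^2$ scale involves only the first derivative of $f$. It can therefore be expressed through the integral means spectrum
\[
 \beta(t)=\limsup_{s\uparrow1}\frac{\log\int_0^{2\pi}|f'(se^{i\theta})|^t\,d\theta}{\log(1/(1-s))}.
\]

\begin{theorem}\label{thm:spectrum}
For a bounded quasidisc the equation $\beta(t)=2t-1$ has exactly one positive solution $\tau_\Omega$. It lies in $[1/2,2/3]$, and
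\[
 \min\{\alpha_0(u_1),3\}=2/\tau_\Omega-1 .
\]
There are bounded quasidiscs with $\alpha_0(u_1)<3$.
\end{theorem}

\begin{proof}
The function $\beta$ is convex. Since $|f'|\lesssim1/y$, its slope is at most one for $t>0$, so $\beta(t)-2t+1$ is continuous and strictly decreasing there. The integral means increase with $s$, which gives $\beta\ge0$. Finite area gives $\beta(2)\le1$, and hence $\beta(2/3)\le1/3$. This locates $\tau_\Omega$.

For $\tau>1/2$ we may take $n=1$ in the definition of $\mathcal B_\tau(1)$. By Theorem \ref{thm:main},
\[
 u_1\in B^\alpha_\tau(\Omega)\iff\int_\D|f'|^\tau y^{2\tau-2}\,dA<\infty .
\]
The integral converges if $\beta(\tau)<2\tau-1$. Conversely, convergence and the monotonicity of the means imply $\beta(\tau)\le2\tau-1$. The formula follows.

For the last assertion we use a lacunary example of the kind introduced by Makarov and Rohde, see \cite[Chapter 8]{pom}. Let $\phi=c\sum_{k\ge1}z^{2^k}$, with $c>0$ so small that $\sup(1-|z|^2)|z\phi'|<1$. By Becker's criterion \cite{pom}, $f$ is then a conformal map onto a bounded quasidisc. We have
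\[
 |f'(se^{i\theta})|^t=\prod_k\exp\big(tc\,s^{2^k}\cos2^k\theta\big),
\]
and all factors have nonnegative Fourier coefficients. So the mean of the product is at least the product of the means, which is $\prod_kI_0(tc\,s^{2^k})$ with the modified Bessel function $I_0$. Hence $\beta(t)\ge\log_2I_0(tc)>0$ for $t>0$, and $\tau_\Omega>1/2$.
\end{proof}

\end{document}
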